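# Minimax and Adaptive Series Estimation in Nonparametric Regression with Measurement Error and Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function whose $p$-dimensional covariate is observed through a $q$-dimensional surrogate, $q\ge p$, from $N$ primary and $n$ validation observations. We assume a bounded $r$-smooth joint density on a cube, a bounded conditional second moment, and a source condition of order $\beta$. For all $r,\beta>0$ we determine the minimax $L_2$ risk in both sample sizes, up to constants if $q=p$ and up to a power of $\log n$ if $q>p$. In the scalar case the rate is polynomially faster than that of Yin (2017). For $q=p$, $N\ge n$ and a known boundedness constant, a single estimator attains the optimal rate for all $(r,\beta)$ with $4r\min(\beta,1)\ge p$. No further pair can be added to this set.

## Keywords

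Adaptive Estimation, Ill-Posed Inverse Problems, Measurement Errors, Minimax Rates, Validation Data

## 1. Introduction

Suppose that a response $Y$, a covariate $X\in[0,1]^p$ and a surrogate $W\in[0,1]^q$, with $q\ge p$, satisfy

$$Y=g(X)+\varepsilon,\qquad E(\varepsilon\mid W)=0. \tag{1}$$

We wish to estimate $g$ from a primary sample of $N$ independent copies of $(Y,W)$ and an independent validation sample of $n$ copies of $(X,W)$. No equation relating $W$ to $X$ is assumed.

Measurement error models are surveyed in [1]. Validation data are used for parametric regression in [2] and for nonparametric regression in [3]. Our starting point is Yin [4], who takes $p=q=1$ and $n=O(N)$. There the joint density is $r$-smooth, $E(Y\mid W=w)f_W(w)$ is $s$-smooth, and $g$ obeys a source condition of order $\beta$. Theorem 3.1 and Corollary 3.1 of [4] give, for a Tikhonov series estimator,

$$\|\hat g-g\|^2=O_P\Big(n^{-\frac{\gamma}{\gamma+1}\cdot\frac{\beta\wedge2}{(\beta\wedge2)+1}}\Big),\qquad \gamma=r\wedge s. \tag{2}$$

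Model (1) is a two-sample instrumental regression, for which upper bounds under source conditions are given in [5]–[7]. The bound of Babii and Florens [7, Section 2.2] concerns the same operator as ours. It contains the terms $\alpha^{-1}\{(nh^q)^{-1}+h^{2r}\}+\alpha^{\beta\wedge2}$, where $h$ is a bandwidth and $\alpha$ a regularization parameter. Even with $\alpha^\beta$ as the last term, the resulting exponent is at most

$$\kappa_0=\frac{2r}{2r+q}\cdot\frac{\beta}{\beta+1}. \tag{3}$$

Matching lower bounds appear in [8]–[11], under conditions that tie the operator to a smoothness scale or bound its singular values from below. We impose no such condition. The authors of [11] also point out the lack of lower bounds involving both sample sizes. In [12], adaptation to $\beta$ is obtained when bounds on the statistical errors are supplied.

In this paper we find the minimax rate in $(N,n)$, up to logarithms when $q>p$. For $n=O(N)$ its exponent always exceeds those in (2) and (3). For $q=p$ and $N\ge n$ we also find a maximal set of pairs $(r,\beta)$ over which the rate can be attained adaptively.

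Several ideas are borrowed. Estimation on learned singular subspaces is studied in [13], and split-sample instruments in [14]. We use median-of-means estimation in a general norm [15] and the selection rule of [16]. The hyperbolic truncation and sign mixtures come from work on quadratic functionals [17], [18]. The advantage of estimating only one side of a rectangular singular value decomposition is known from [19].

Section 2 defines the estimators and Section 3 states the results. Section 4 compares rates, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Series Estimation

### 2.1. Model

Let $f$ be the density of $(X,W)$, and put $m(w)=E(Y\mid W=w)f_W(w)$. Then (1) gives

$$Tg=m,\qquad (Tv)(w)=\int v(x)f(x,w)\,dx .$$

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm or the operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The operator $u\otimes v$ has kernel $v(x)u(w)$. All projections are orthogonal. The constants $r,\beta,B,R$ are those of Section 3. Put $M=N\wedge n$ and

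$$\nu=\frac p{2r+p},\quad \omega=\max\Big\{\frac{p+q}{2r+p},\frac q{2r}\Big\},\quad \delta=n^{-\frac r{2r+p}},\quad \rho=n^{-\frac{2r}{4r+p+q}}.$$

Note that $n^{-1/2}\le\delta\le\rho$ and $\delta^2=n^{\nu-1}$.

Take three disjoint parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of the validation sample, each of size $n_1=\lfloor n/3\rfloor$. The indices $K$ and $L$ always range over $\{1,2^p,4^p,\dots\}$ and $\{1,2^q,4^q,\dots\}$. Each estimator of $g$ is finally projected onto the ball $\{\|v\|\le B\}$, and is set to zero if it is undefined.

### 2.2. Orthogonal Series Estimation

Let $U,V$ be projections of rank at most $D$, acting on functions of $w$ and of $x$. Choose $1/4$-nets, of at most $9^D$ points each, in the unit spheres of their ranges. Divide $k$ validation observations into $48(D+\lceil\log k\rceil)$ equal blocks, discarding any remainder. Let $\operatorname{med}(u,v)$ be the median of the block averages of $u(W)v(X)$.

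The *robust estimate* of $UTV$ is the operator $A=UAV$ minimizing the maximum over the nets of $|\langle u,Av\rangle-\operatorname{med}(u,v)|$. Ties are broken by least Hilbert–Schmidt norm, and $A=0$ if the blocks are empty. Using primary observations, with $Y$ in place of $v(X)$, gives the robust estimate of $Um$. The associated noise level is

$$e(D,k)=80B\sqrt{(D+\lceil\log k\rceil)/k}.$$

Suppose now that $q=p$. Let $P_K=Q_K$ project onto the $K$ tensor Legendre polynomials of coordinate degree less than $K^{1/p}$.

1. From $\mathcal V_1$, compute the robust estimate $\tilde T=\tilde T_K$ of $P_KTP_K$.
2. Let $U,V$ project onto the left and right singular functions of $\tilde T$ with singular value above $\lambda$. Call their rank $J$.
3. Compute the robust estimates $\hat A$ of $UTV$ from $\mathcal V_2$, and $\hat m$ of $Um$ from the primary sample.

Regarding $\hat A$ as a map between the ranges of $V$ and $U$, set

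$$\hat g_\lambda=\hat A^{-1}\hat m. \tag{4}$$

### 2.3. Data-Driven Tuning

Let $q=p$. Given candidates $z_i$ with nondecreasing noise levels $\sigma_i$, to *select* is to minimize

$$\operatorname{cr}(i)=\max_{j\ge i}\big(\|z_i-z_j\|-2\sigma_j\big)_++2\sigma_i .$$

First select $\tilde T=\tilde T_{\hat K}$ among $\tilde T_K$, $K\le n$, with noise levels $e(K,n_1)$. Use it to compute (4) for each $\lambda\in\{1,1/2,1/4,\dots\}\cap[1/n,1]$. Let $K_\lambda$ be the largest $K$ with $e(K,n_1)\le\lambda/16$.

Next, for $K_\lambda<K\le n^2$, estimate

$$\tau_K=\|UT(P_K-P_{K_\lambda})\|_{HS}^2 .$$

To do so, form $16\lceil\log n\rceil$ disjoint pairs of blocks in $\mathcal V_3$, each block of size $n_2=\lfloor n_1/(32\lceil\log n\rceil)\rfloor$. On each block, estimate the coefficients of $UT(P_K-P_{K_\lambda})$ by sample averages. Let $\hat\tau_K$ be the median, over pairs, of the inner product of the two estimates. Put $d_K=6B\sqrt{JK}/n_2$.

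Retain $\lambda$ if $K_\lambda$ exists and

$$K_\lambda\ge\hat K,\qquad\|\tilde T-\tilde T_{K_\lambda}\|\le\lambda/8,\qquad \hat\tau_K\le\lambda^2+d_K\quad(K_\lambda<K\le n^2). \tag{5}$$

Finally select $\hat g_{\rm ad}$ among the retained $\hat g_\lambda$, ordered by decreasing $\lambda$, with noise levels

$$\sigma_\lambda=2\lambda^{-1}\{e(J,N)+Be(J,n_1)+J^{1/4}n^{-1/2}\log^2n\}.$$

### 2.4. More Surrogates than Covariates

For $q>p$ we estimate $T^*T$ instead of $T$. Let $P_K$ and $Q_L$ now project onto piecewise polynomials of coordinate degree at most $\lceil r\rceil$, on $K$ and $L$ congruent cubes. These projections are nested and uniformly bounded on $L_\infty$. Their orthonormal bases satisfy $\sup\sum_k\phi_k^2\le CK$ and $\le CL$, respectively.

For $L\le L_*:=\rho^{-q/r}$, let $K_L$ be the largest $K\le\min(n^\nu,n^2\rho^4/L)$. Put

$$T_L=(Q_L-Q_{L/2^q})T,\qquad D_L=T_LP_{K_L},\qquad Q_{2^{-q}}:=0 .$$

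1. Estimate the coefficients of $D_L$ by sample averages over $\mathcal V_1$. Call the result $\hat D_L$, and let $\Pi_L$ project onto its range.
2. From $\mathcal V_2$, compute the robust estimate $\tilde D_L$ of $\Pi_LTP_{K_L}$. Let $\hat G_L$ be the symmetric part of $\hat D_L^*\tilde D_L$, and put $\hat G=\sum_L\hat G_L$.
3. Let $V$ project onto the eigenfunctions $v_1,\dots,v_J$ of $\hat G$ with eigenvalue above $\lambda^2$. Define $V_L$ likewise from $\hat G_L$, with threshold $(\lambda/\log n)^2$. Put $\Gamma=\sum_L\hat D_LV_L$ and $z_j=\Gamma\hat G^{-1}v_j$.
4. Divide $\mathcal V_3$ into $\lceil4\log n\rceil$ equal batches. Write $\mathbb E_N$ for the primary average and $\mathbb E_{(i)}$ for the average over batch $i$. Starting from $g^{(0)}=0$, iterate

$$g^{(i)}=g^{(i-1)}+\sum_{j\le J}v_j\Big\{\mathbb E_N[Yz_j(W)]-\mathbb E_{(i)}[g^{(i-1)}(X)z_j(W)]\Big\}. \tag{6}$$

The estimator is the last iterate.

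## 3. Theoretical Properties

Fix $B,R\ge2$. Let $\mathcal P(r,\beta)$ be the set of models (1) satisfying the following conditions.

**Assumption 1.** $f\le B$ and $\|f\|_{C^r}\le R$ on $[0,1]^{p+q}$. For noninteger $r$ this is the Hölder norm.

**Assumption 2.** $\|g\|\le B$, and $g=(T^*T)^{\beta/2}h$ for some $h$ with $\|h\|\le R$.

**Assumption 3.** $E(Y^2\mid W)\le B$.

We read the regularity space of [4] as the range of $(T^*T)^{\beta/2}$, as its Proposition 3.1 requires. Every model in [4] then belongs to $\mathcal P(r,\beta)$ for some $B,R$. We make no separate assumption on $m$. Below, $c$ and $C$ are positive constants depending only on $p,q,r,\beta,B,R$.

**Theorem 3.1.** *Let $q\ge p$, $r,\beta>0$ and $N,n\ge6$. Define*

$$\psi=M^{-\frac\beta{\beta+1+\nu}}+(nM)^{-\frac\beta{\beta+2+\omega}}+n^{-\frac{4r(\beta\wedge2)}{4r+p+q}}+n^{-\frac{2r}{2r+p}}. \tag{7}$$

*Then*

$$c\,\psi\le\inf_{\hat g}\sup_{\mathcal P(r,\beta)}E\|\hat g-g\|^2\le\begin{cases}C\psi,&q=p,\\ C\psi(\log n)^C,&q>p.\end{cases}$$

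*The upper bounds are attained by (4) and (6), suitably tuned. The lower bound remains true if $T$ must be injective and $\varepsilon$ must be independent of $X$. It also remains true if $T$ must be injective and $Y$ must be independent of $W$ given $X$, with $E(Y\mid X)=g(X)$.*

The first term of (7) is the classical inverse-problem rate for singular values $j^{-r/p-1/2}$, at the smaller sample size. The second is the cost of learning which functions of $W$ are informative. The last two are costs of learning the right singular functions of $T$, and additional primary data cannot reduce them.

When $N\ge n$, each lower-bound family has a single law of $(Y,W)$ and an infinitely smooth $m$. Thus the smoothness $s$ in (2) does not affect the optimal rate.

**Corollary 3.1.** *If $q=p$ and $n=O(N)$, the minimax risk has exact order $n^{-\kappa(r,\beta)}$, where*

$$\kappa(r,\beta)=\min\Big\{\frac\beta{\beta+1+\nu},\ (1-\nu)(\beta\wedge1)\Big\}.$$

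**Theorem 3.2.** *Let $q=p$ and $N\ge n\ge6$.*

*1) The estimator $\hat g_{\rm ad}$, which uses $B$ but not $r,\beta,R$, satisfies*

$$\sup_{\mathcal P(r,\beta)}E\|\hat g_{\rm ad}-g\|^2\le Cn^{-\kappa(r,\beta)}\qquad\text{whenever }4r(\beta\wedge1)\ge p .$$

*2) If $4r(\beta\wedge1)<p$, there are $(r',\beta')$ with $4r'(\beta'\wedge1)\ge p$ and a number $\kappa'<\min\{\kappa(r,\beta),\kappa(r',\beta')\}$ such that, for all large $n$,*

$$\inf_{\hat g}\sup_{\mathcal P(r,\beta)\cup\mathcal P(r',\beta')}E\|\hat g-g\|^2\ge cn^{-\kappa'} .$$

In the setting of [4], where $p=1$ and $r\ge1$, part 1) covers every $\beta\ge1/4$.

## 4. Comparison of Rates

Let $n=O(N)$. Since $\nu<q/(2r)$ and $\omega<q/r$, each of the four exponents in (7) exceeds $\kappa_0$. For $p=q=1$, $\kappa_0$ in turn exceeds the exponent in (2).

**Table 1.** Exponents of the squared error for $p=q=1$ and $s\ge r$.

| $(r,\beta)$ | Rate (2) | Bound (3) | Minimax |
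|:-:|:-:|:-:|:-:|
| $(1,1)$ | $1/4$ | $1/3$ | $3/7$ |
| $(2,2)$ | $4/9$ | $8/15$ | $5/8$ |
| $(1,4)$ | $1/3$ | $8/15$ | $2/3$ |

All four terms of (7) are needed. For $p=r=1$ and $q=5$, the third, second, first and fourth terms dominate in turn as $\beta$ increases. The transitions occur at $\beta=1/2$, $11/6$ and $8/3$.

## 5. Discussion

The theorems give the optimal rate under the assumptions of [4], and supply multivariate theory, which was left open there. For $q>p$ a logarithmic gap remains, and we have not treated adaptation. The case $q<p$ is not covered. The robust estimates use nets of exponential size, so our results concern statistical accuracy and not computational cost.

## References

[1] Carroll, R.J., Ruppert, D., Stefanski, L.A. and Crainiceanu, C.M. (2006) Measurement Error in Nonlinear Models. 2nd Edition, Chapman and Hall/CRC.

[2] Stute, W., Xue, L. and Zhu, L. (2007) Empirical Likelihood Inference in Nonlinear Errors-in-Covariables Models with Validation Data. Journal of the American Statistical Association, 102, 332-346.

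[3] Du, L., Zou, C. and Wang, Z. (2011) Nonparametric Regression Function Estimation for Errors-in-Variables Models with Validation Data. Statistica Sinica, 21, 1093-1113.

[4] Yin, Z.H. (2017) Orthogonal Series Estimation of Nonparametric Regression Measurement Error Models with Validation Data. Applied Mathematics, 8, 1820-1831.

[5] Darolles, S., Fan, Y., Florens, J.P. and Renault, E. (2011) Nonparametric Instrumental Regression. Econometrica, 79, 1541-1565.

[6] Johannes, J., Van Bellegem, S. and Vanhems, A. (2011) Convergence Rates for Ill-Posed Inverse Problems with an Unknown Operator. Econometric Theory, 27, 522-545.

[7] Babii, A. and Florens, J.P. (2018) Is Completeness Necessary? Penalized Estimation in Non Identified Linear Models. arXiv:1709.03473.

[8] Hall, P. and Horowitz, J.L. (2005) Nonparametric Methods for Inference in the Presence of Instrumental Variables. Annals of Statistics, 33, 2904-2929.

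[9] Chen, X. and Reiss, M. (2011) On Rate Optimality for Ill-Posed Inverse Problems in Econometrics. Econometric Theory, 27, 497-521.

[10] Hoffmann, M. and Reiss, M. (2008) Nonlinear Estimation for Linear Inverse Problems with Error in the Operator. Annals of Statistics, 36, 310-336.

[11] Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024) Nonparametric Instrumental Regression via Kernel Methods Is Minimax Optimal. arXiv:2411.19653.

[12] Tan, J. and Syrgkanis, V. (2026) Adaptive Estimation and Inference in Conditional Moment Models via the Discrepancy Principle. arXiv:2603.01337.

[13] Meunier, D., Moulin, A., Wornbard, J., Kostic, V.R. and Gretton, A. (2025) Demystifying Spectral Feature Learning for Instrumental Variable Regression. arXiv:2506.10899.

[14] Angrist, J.D. and Krueger, A.B. (1995) Split-Sample Instrumental Variables Estimates of the Return to Schooling. Journal of Business and Economic Statistics, 13, 225-235.

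[15] Lugosi, G. and Mendelson, S. (2019) Near-Optimal Mean Estimators with Respect to General Norms. Probability Theory and Related Fields, 175, 957-973.

[16] Goldenshluger, A. and Lepski, O. (2011) Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality. Annals of Statistics, 39, 1608-1632.

[17] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals. IMS Collections, 2, 335-421.

[18] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric Minimax Rates. Electronic Journal of Statistics, 3, 1305-1321.

[19] Cai, T.T. and Zhang, A. (2018) Rate-Optimal Perturbation Bounds for Singular Subspaces with Applications to High-Dimensional Statistics. Annals of Statistics, 46, 60-89.

[20] Tropp, J.A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices. Foundations of Computational Mathematics, 12, 389-434.

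[21] Vershynin, R. (2018) High-Dimensional Probability. Cambridge University Press.

## Appendix

### Lemmas

Write $\bar\beta=\beta\wedge1$, and let $s_j$ be the singular values of $T$. Lemmas A.1–A.4 assume that the model is in $\mathcal P(r,\beta)$. In particular $\|T\|_{HS}\le B$.

**Lemma A.1.** *For either choice of basis:*

*1) $\|T(I-P_K)\|_{HS}\le CK^{-r/p}$ and $\|(I-Q_L)T\|_{HS}\le CL^{-r/q}$;*

*2) $\sum_j\min(1,s_j^2/t^2)\le Ct^{-2\nu}$ for all $t>0$;*

*3) $\|Pg\|\le C\|TP\|^{\bar\beta}$ for every projection $P$.*

**Proof.** Part 1) follows by applying Jackson's theorem or Taylor's theorem to the sections of $f$.

Since $TP_K$ has rank at most $CK$, the sum in 2) is at most $CK+CK^{-2r/p}t^{-2}$. For $t\le1$ take $K\asymp t^{-2\nu}$. For $t>1$ use the bound $B^2t^{-2}$.

For 3), write $g=(T^*T)^{\bar\beta/2}h'$ with $\|h'\|\le C$. For a unit $v$ in the range of $P$, Jensen's inequality gives $|\langle v,g\rangle|\le C\|(T^*T)^{\bar\beta/2}v\|\le C\|Tv\|^{\bar\beta}$. ∎

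**Lemma A.2.** *For fixed $U,V$, each robust estimate has error at most $e(D,k)$ with probability at least $1-k^{-2}$.*

**Proof.** For unit $u,v$, the variables $u(W)v(X)$ and $Yu(W)$ have second moments at most $B^2$. Let $b$ be the number of blocks. If $b>k$, the error is at most $B\le e(D,k)$.

Otherwise, each block average is within $t=2B\sqrt{2b/k}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $t$ except with probability $81^De^{-b/8}\le k^{-2}$. The minimizer then has error at most $2t$ on the nets. Its error in norm is therefore at most $4t\le e(D,k)$. ∎

**Lemma A.3.** *Let $A$ be compact and $\hat G$ self-adjoint of finite rank. Suppose that, for all unit $v,v'$,*

$$|\langle v,(\hat G-A^*A)v'\rangle|\le\delta_1(\|Av\|+\|Av'\|)+\rho_1^2 . \tag{8}$$

*Let $\lambda\ge3(\delta_1+\rho_1)$, and let $V$ be the spectral projection of $\hat G$ above $\lambda^2$. Then $\|A(I-V)\|\le2\lambda$, and the rank of $V$ is at most the number of singular values of $A$ above $\lambda/2$. If $A=T$, then also*

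$$\|(I-V)g\|\le C(\lambda^\beta+\delta_1+\rho_1^2).$$

**Proof.** For unit $v$, (8) implies

$$\big|\langle v,\hat Gv\rangle-\|Av\|^2\big|\le\tfrac12\|Av\|^2+\lambda^2/4. \tag{9}$$

Hence $\|Av\|\le2\lambda$ on the range of $I-V$, and $\|Av\|>\lambda/2$ on the range of $V$. This proves the first two claims. It also follows from (9) that $\|\hat G(I-V)\|\le\lambda^2$.

Let $A=T$. For $\beta\le1$ apply Lemma A.1(3). For $\beta=2$ use $\|(I-V)T^*T\|\le\lambda^2+2B\delta_1+\rho_1^2$.

For other $\beta$ we use the Davis–Kahan argument. For $t=2^i\lambda<B$ with $i\ge1$, let $E_t$ project onto the right singular functions with $s_j\in(t,2t]$. Put $F_t=(I-V)E_t$. Then

$$t^2\|F_t\|\le\|F_tT^*T\|\le\lambda^2\|F_t\|+\|(I-V)(T^*T-\hat G)E_t\| ,$$

so (8) gives $\|F_t\|\le4(\delta_1/t+\rho_1^2/t^2)$. By the source condition,

$$\|(I-V)g\|\le R(2\lambda)^\beta+C\sum_t(\delta_1t^{\beta-1}+\rho_1^2t^{\beta-2}).$$

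Summing the geometric series and using $\rho_1\le\lambda$ completes the proof. ∎

**Lemma A.4.** *If $\|\hat A-U\tilde TV\|\le\lambda/2$, the estimator (4) satisfies*

$$\|\hat g_\lambda-g\|\le\|(I-V)g\|+\frac2\lambda\Big\{\|\hat m-Um\|+B\|\hat A-UTV\|+\|UT(I-V)g\|\Big\}.$$

**Proof.** We have $\|\hat A^{-1}\|\le2/\lambda$ and

$$\hat m-\hat AVg=(\hat m-Um)+(UTV-\hat A)Vg+UT(I-V)g .$$

The final projection onto the ball cannot increase the error. ∎

**Lemma A.5.** *If $\|z_j-z\|\le b+\sigma_j$ for all $j\ge i$, with $b\ge0$, the selected index $\hat\imath$ satisfies $\sigma_{\hat\imath}\le b+\sigma_i$ and $\|z_{\hat\imath}-z\|\le5(b+\sigma_i)$.*

**Proof.** Use $2\sigma_{\hat\imath}\le\operatorname{cr}(\hat\imath)\le\operatorname{cr}(i)\le2b+2\sigma_i$ and $\|z_{\hat\imath}-z_i\|\le\operatorname{cr}(\hat\imath)+\operatorname{cr}(i)$. ∎

The next two lemmas serve the lower bounds.

**Lemma A.6.** *Let $f$ have uniform marginals, let $\|f-1\|_\infty,\|g\|_\infty\le1/10$, and let $g(X)$ have a symmetric law. Put $m=Tg$. There is a model (1), with $E(Y^2\mid W)\le1$, of each of these types:*

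*(a) $Y\in\{-1,1\}$ and $E(Y\mid X,W)=g(X)$;*

*(b) $\varepsilon$ is independent of $X$.*

*In both, $(Y,W)$ has law $\{1+m(w)\varphi(y)\}P_Y(dy)\,dw$, where $|\varphi|\le2$ and $(P_Y,\varphi)$ depends only on the law of $g(X)$.*

**Proof.** In (a), $P_Y$ is uniform on $\{-1,1\}$ and $\varphi(y)=y$.

For (b), put $\pi(y)=e^{-2|y|}$, and let $P_Y$ have the symmetric density $\pi_Y(y)=\int\pi(y-g(x))dx$. Then $E|Y|\ge1/2$. Set $\varphi(y)=\operatorname{sign}(y)/E|Y|$ and

$$F(y,w)=\pi_Y(y)m(w)\varphi(y)-\int\{f(x,w)-1\}\pi(y-g(x))\,dx .$$

Give $(X,Y,W)$ the density $f(x,w)\pi(y-g(x))+F(y,w)$. It is positive, because $|F|\le0.3\,\pi_Y(y)\le0.3e^{0.4}\pi(y-g(x))$.

The function $F$ integrates to zero in each variable. So $(X,W)$ has density $f$, and $(X,Y)$ has density $\pi(y-g(x))$. The law of $(Y,W)$ is as stated. It gives $E(Y\mid W)=m(W)$ and $E(Y^2\mid W)\le1$. ∎

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

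**Lemma A.7.** *Let $\zeta_1,\dots,\zeta_L$ be unit functions of $w$ supported on disjoint cubes. For $\eta\in\{\pm1\}^L$ put $\zeta_\eta=L^{-1/2}\sum_l\eta_l\zeta_l$. Consider models from Lemma A.6, with a common $(P_Y,\varphi)$, in which*

$$f=f_\circ+\zeta_\eta(w)\{h_0(x)+\vartheta h_1(x)\},\qquad m=m_\circ+\vartheta h_2\zeta_\eta,\qquad\vartheta=\pm1 .$$

*Here $h_2$ is a number, and $h_0,h_1$ have integral zero and disjoint supports $I_0,I_1$. Let $P_\vartheta$ be the law of both samples, averaged over uniform $\eta$. Then*

$$H^2(P_+,P_-)\le C(n\|h_1\|^2+Nh_2^2)\min\{1,\ n\|h_0\|^2/L\}.$$

**Proof.** Condition on all the $W$'s, and on whether each validation $X$ lies in $I_0$, in $I_1$ or in neither. The law of this information is free of $(\vartheta,\eta)$, and given it the cubes are independent.

In cube $l$, the validation observations with $X\in I_0$ have a joint law $A_{\eta_l}$. Those with $X\in I_1$, together with the primary observations, have a joint law $A'_{\vartheta\eta_l}$. The other observations carry no information. Write $dA_\pm=(1\pm u)\,d\bar A$ and $dA'_\pm=(1\pm u')\,d\bar A'$.

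Averaging over $\eta_l$ gives the density $1+\vartheta uu'$ with respect to $\bar A\times\bar A'$. Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$, the cube contributes at most

$$2\int u^2d\bar A\int u'^2d\bar A'\le2H^2(A_+,A_-)\,H^2(A'_+,A'_-).$$

Bound each factor by the sum of the contributions of single observations. The densities $f$ and $1+m\varphi$ exceed $1/2$, so one observation contributes in expectation at most $C\|h_0\|^2/L$, $C\|h_1\|^2/L$ or $Ch_2^2/L$, according to its group. Distinct observations are independent, and none belongs to both groups. Taking expectations and summing over $l$ gives the second bound in the minimum. The first follows from $H^2(A_+,A_-)\le2$. ∎

### Proofs of Theorem 3.1 and Corollary 3.1

The loss of our estimators is at most $4B^2$. In upper bounds we may therefore take $n$ large and ignore events of probability $O(1/M)$.

**Upper bound for $q=p$.** Let $K^*$ be the largest $K\le n^\nu$. By Lemma A.1 we can fix $\delta_1=C\delta$ with

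$$e(K^*,n_1)+\sup_{K\ge K^*}\|T-P_KTP_K\|_{HS}\le\delta_1 . \tag{10}$$

Use (4) with $K=K^*$ and $\lambda=\max\{6\delta_1,M^{-1/(2\beta+2+2\nu)}\}$. We may assume that the three robust estimates obey Lemma A.2, the last two conditionally on $\mathcal V_1$.

Then $\|\tilde T-T\|\le\delta_1$, so $\tilde T^*\tilde T$ satisfies (8) with $A=T$ and $\rho_1=\delta_1$. Lemmas A.3 and A.1 give

$$J\le C\lambda^{-2\nu},\qquad\|(I-V)g\|\le C(\lambda^\beta+\delta). \tag{11}$$

As $J\le K^*$, we have $\|\hat A-U\tilde TV\|\le2\delta_1\le\lambda/2$. As $U\tilde T(I-V)=0$, we have $\|UT(I-V)g\|\le\delta_1\|(I-V)g\|$. Lemma A.4 now yields

$$\|\hat g_\lambda-g\|^2\le C\Big(\lambda^{2\beta}+\delta^2+\frac{\lambda^{-2\nu}+\log M}{M\lambda^2}\Big)\le C\big(M^{-\frac\beta{\beta+1+\nu}}+\delta^{2\bar\beta}\big). \tag{12}$$

Since $\rho=\delta$ when $q=p$, this is at most $C\psi$.

**Upper bound for $q>p$.** Here $\lesssim$ hides a constant times a power of $\log n$. Take

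$$\lambda=(\log n)^{C_0}\max\big\{\rho,\ M^{-1/(2\beta+2+2\nu)},\ (nM)^{-1/(2\beta+4+2\omega)}\big\},$$

with $C_0$ chosen below. Then $\lambda^{2\beta}\lesssim\psi$, so we may assume $\lambda\le1$.

*Step 1: sampling errors.* Let a random $D_1\times D_2$ matrix $F$ satisfy $\|F\|\le b_0$ and $\|EFF^\top\|,\|EF^\top F\|\le v_0$. By the matrix Bernstein inequality [20, Theorem 1.6], an average of $k$ independent copies deviates from $EF$ by more than $t$ with probability at most

$$(D_1+D_2)\exp\{-kt^2/(2v_0+4b_0t/3)\}.$$

Put $\Xi_L=\hat D_L-D_L$. We claim that, outside an event of probability $O(1/n)$, for all $L\le L_*$ and all $v$,

$$\|\Xi_L\|\lesssim\sqrt{(K_L+L)/n},\qquad\|\Xi_L^*T_Lv\|\lesssim\delta(\|T_Lv\|+\rho\|v\|). \tag{13}$$

All dimensions are $O(n^2)$. For the first bound, take $v_0=C(K_L+L)$ and $b_0=C\sqrt{K_LL}$, and use $K_L\le n$.

For the second, let $A=T_L(T_L^*T_L+\rho^2I)^{-1/2}$. It has rank at most $CL$ and norm at most $1$. By Lemma A.1(2), $\|A\|_{HS}^2\le C\rho^{-2\nu}\le Cn^\nu$. Also $\|Av\|_\infty\le C\|v\|/\rho$, because $f\le B$.

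The matrix of $\Xi_L^*A$ is the centred average of $\big(\phi_k(X)(A\phi'_j)(W)\big)_{k,j}$, where $(\phi_k)$ and $(\phi'_j)$ are orthonormal bases of the ranges of $P_{K_L}$ and $A^*$. We can take $v_0=Cn^\nu$ and $b_0=C\sqrt{K_L}/\rho\le Cn\delta$. Thus $\|\Xi_L^*A\|\lesssim\delta$, which proves (13).

*Step 2: the estimate of $T^*T$.* By Lemma A.2, applied conditionally on $\mathcal V_1$, we may assume that $E_L=\tilde D_L-\Pi_LD_L$ has norm $\lesssim\sqrt{K_L/n}\le\delta$. Now

$$\hat D_L^*\tilde D_L-D_L^*D_L=\Xi_L^*D_L+D_L^*E_L+\Xi_L^*E_L, \tag{14}$$

and $\|\Xi_L^*E_L\|\lesssim\rho^2$ by the definition of $K_L$. Since $n^2\rho^4=\rho^{-p/r}L_*$, Lemma A.1 gives

$$\|T_L-D_L\|\le C\{\delta+\rho(L/L_*)^{r/p}\}\le C\rho,\qquad\|T_L\|_{HS}\le CL^{-r/q}=C\rho(L_*/L)^{r/q}.$$

As $r/q\le r/p$, for unit $v$ we get

$$\|T_Lv\|\,\|T_L-D_L\|\le C(\delta\|T_Lv\|+\rho^2).$$

This controls $D_L^*D_L-T_L^*T_L$. Together with (13) and (14), it shows that $(\hat G_L,T_L)$ satisfies (8) with $\delta_1\lesssim\delta$ and $\rho_1\lesssim\rho$.

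There are $O(\log n)$ levels, and $\|T^*T-\sum_LT_L^*T_L\|\le C\rho^2$. Hence the same holds for $(\hat G,T)$. The logarithmic factors so far do not involve $C_0$. Choose $C_0$ so that $\lambda/(\rho\log n)$ is of larger order than all of them.

*Step 3: the instruments.* Lemma A.3 gives $\|T(I-V)\|\le2\lambda$ and $\|T_L(I-V_L)\|\le2\lambda/\log n$. With $J_L$ the rank of $V_L$, it also gives

$$\|(I-V)g\|^2\lesssim\psi,\qquad J,\,J_L\lesssim\lambda^{-2\nu},\qquad J_L\lambda^2\lesssim L^{-2r/q}.$$

If $J_L\ge1$, it follows that $J_LL\lesssim J_L^{1-q/(2r)}\lambda^{-q/r}\lesssim\lambda^{-2\omega}$.

Put $\Omega=\hat G^{-1/2}V$ and $Z=\Gamma\Omega$. Then $\|\Omega\|\le1/\lambda$, and $\|T\Omega\|\le2$ by (9). Since $V_L\le P_{K_L}$, we have $\Gamma=\sum_L(T_L+\Xi_L)V_L$. Each $T_LV_L\Omega$ has norm at most $4$ and rank at most $J$. Therefore

$$\|Z\|_{HS}^2\lesssim J+\sum_L\frac{J_L(K_L+L)}{n\lambda^2}\lesssim\lambda^{-2\nu}+\frac{\lambda^{-2-2\omega}}n\le2M\lambda^{2\beta+2}. \tag{15}$$

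Up to an operator of norm $C\rho^2$, the difference $\Gamma^*T-T^*T$ equals

$$\sum_L\{V_L\Xi_L^*T_L-(I-V_L)T_L^*T_L\}.$$

By (13) and $\sum_L\|T_Lv\|\le C\sqrt{\log n}\,\|Tv\|$,

$$\|(\Gamma^*T-T^*T)v\|\le o(1)\,\lambda(\|Tv\|+\lambda\|v\|).$$

Moreover, (8) gives $\|\Omega T^*T\Omega-V\|\le4\delta_1/\lambda+\rho_1^2/\lambda^2=o(1)$. For large $n$, then,

$$\|Z^*T\Omega-V\|\le1/2,\qquad\|Z^*T(I-V)\|\le5\lambda. \tag{16}$$

*Step 4: the iteration.* Condition on $\mathcal V_1,\mathcal V_2$. Write $g^{(i)}-Vg=\Omega y_i$ with $y_i$ in the range of $V$, and put $x_i=(E\|y_i\|^2)^{1/2}$. By (6),

$$y_i=(V-Z^*T\Omega)y_{i-1}+Z^*T(I-V)g+\epsilon_i ,$$

where $\epsilon_i$ collects the two sampling errors. Batch $i$ is independent of $g^{(i-1)}$, so

$$(E\|\epsilon_i\|^2)^{1/2}\le C\|Z\|_{HS}\Big\{N^{-1/2}+\sqrt{\tfrac{\log n}n}\,\big(B+x_{i-1}/\lambda\big)\Big\}.$$

By (15), $\|Z\|_{HS}^2/(n\lambda^2)\lesssim n^{-\beta/(\beta+1+\nu)}+n^{-2\beta/(\beta+2+\omega)}$. The coefficient of $x_{i-1}$ in the last display is thus eventually below $1/4$. From (15) and (16) we obtain $x_i-\frac34x_{i-1}\lesssim\lambda\sqrt\psi$.

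By (9), $x_0\le C$. After $\lceil4\log n\rceil$ steps, $x_i/\lambda\lesssim(n\lambda)^{-1}+\sqrt\psi\lesssim\sqrt\psi$. The upper bound follows, since $\|g^{(i)}-g\|\le\|(I-V)g\|+\|y_i\|/\lambda$.

**Lower bound.** Choose smooth unit functions $a_1,a_2,\chi_1,\dots,\chi_K$ of $x$, supported on disjoint cubes and odd about their centres. The $a_i$ are fixed, and the $\chi_k$ are rescaled translates of one function, with side of order $K^{-1/p}$. Choose functions $b_1,b_2,\zeta_1,\dots,\zeta_L$ of $w$ in the same way. For uniform $\theta\in\{\pm1\}^K$, put $\xi_\theta=K^{-1/2}\sum_k\theta_k\chi_k$.

In each family below, $g=g_\circ+\Lambda\xi_\theta$ with a fixed $g_\circ\in\operatorname{span}(a_1,a_2)$. The law of $g(X)$ is then symmetric and free of $\theta$, and $f$ has uniform marginals. By scaling, $\|f-1\|_{C^r}\le Cc$ and $\|g\|_\infty\le Cc'$. We take first $c$ and then $c'$ small, and complete the model by either part of Lemma A.6.

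We use Assouad's argument. With $\hat\theta_k=\operatorname{sign}\langle\hat g,\chi_k\rangle$,

$$\|\hat g-g\|^2\ge\Lambda^2K^{-1}\sum_k1\{\hat\theta_k\ne\theta_k\}.$$

Suppose that the laws for $\theta_k=\pm1$ satisfy $H^2\le1/4$, possibly after revealing other signs. Then each error has probability at least $1/4$. If the random model lies in $\mathcal P(r,\beta)$ with probability at least $7/8$, the maximal risk is at least $\Lambda^2/8$.

*Family 1: the first two terms.* Let $L\ge C_1K^{q/p}$, $t=K^{-1/2}L^{-r/q}$ and $\lambda=ct$. With independent signs $\eta_{lk}$, put $S=L^{-1/2}\sum_{l,k}\eta_{lk}\,\zeta_l\otimes\chi_k$. Let $\iota=1$ if $n\le N$ and $\iota=0$ otherwise. Define

$$T=1\otimes1+\lambda S+\iota\,(c\,b_1-\lambda^{\beta+1}S\xi_\theta)\otimes a_1,\qquad g=c'(\iota a_1+\lambda^\beta\xi_\theta).$$

Then $m=cc'b_1$ if $\iota=1$, and $m=c'\lambda^{\beta+1}S\xi_\theta$ if $\iota=0$.

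An $L\times K$ matrix of independent signs has least singular value at least $\sqrt L-C(\sqrt K+u)$ with probability at least $1-2e^{-u^2}$ [21, Theorem 4.6.1]. For large $C_1$, we therefore have $\|Sv\|\ge\|v\|/2$ on $\operatorname{span}(\chi_k)$ with probability at least $7/8$. On this event Assumption 2 is immediate if $\iota=0$.

If $\iota=1$, then for real $u$ and $v\in\operatorname{span}(\chi_k)$,

$$\|T(ua_1+v)\|^2\ge c^2u^2+\tfrac14\lambda^2\|v-u\lambda^\beta\xi_\theta\|^2\ge\tfrac1{16}\lambda^2\|ua_1+v\|^2 .$$

So $g\perp\ker T$, and the nonzero singular values are at least $\lambda/4$. Also $\|(T^*T-c^2I)g\|=c^2c'\lambda^\beta$. The part of $g$ on eigenvalues of $T^*T$ below $c^2/2$ thus has norm at most $2c'\lambda^\beta$. Assumption 2 follows for small $c'$.

Fix $k$, and reveal $\theta_j$ and all $\eta_{lj}$ for $j\ne k$. Lemma A.7 applies with

$$h_0=\lambda\chi_k,\qquad h_1=-\iota\lambda^{\beta+1}K^{-1/2}a_1,\qquad h_2=(1-\iota)c'\lambda^{\beta+1}K^{-1/2}.$$

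It gives

$$H^2\le Cc^2\min\Big\{\frac{Mt^{2\beta+2}}K,\ \frac{nMt^{2\beta+4}}{KL}\Big\}.$$

If $L\asymp K^{q/p}$, then $K\asymp t^{-2\nu}$ and $KL\asymp t^{-2(p+q)/(2r+p)}$. If $K=1$, then $KL=t^{-q/r}$. We can therefore have $H^2\le1/4$ with $t^2\asymp M^{-1/(\beta+1+\nu)}$, and also with $t^2\asymp(nM)^{-1/(\beta+2+\omega)}$. Since $\Lambda^2\asymp t^{2\beta}$, this gives the first two terms of (7).

*Family 2: the third term.* Take $K\asymp\rho^{-p/r}$, $L\asymp\rho^{-q/r}$ and $\lambda=c\rho$. Let $\epsilon=1/2$ if $\beta\le2$, and $\epsilon=\rho^2/2$ otherwise. Put

$$\mu^2=\frac{\lambda^2(1-\epsilon)}\epsilon\le2c^2,\qquad G_0=\mu^2\begin{pmatrix}2+\epsilon&-1\\-1&1+\epsilon\end{pmatrix},\qquad z=a_1+\xi_\theta .$$

With $\zeta_\eta$ as in Lemma A.7, define

$$T=1\otimes1+\sum_{i,j\le2}(G_0^{1/2})_{ij}\,b_i\otimes a_j+\lambda\,\zeta_\eta\otimes z,\qquad g=c'\mu^\beta\{(1+\epsilon)a_2+\epsilon(\xi_\theta-a_1)\}.$$

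On $\operatorname{span}(a_1,a_2,\xi_\theta)$ we have $T^*T=(G_0\oplus0)+\lambda^2z\otimes z$. Direct calculation shows that $\xi_\theta-\epsilon(a_1+a_2)$ is an eigenfunction, with eigenvalue $\epsilon\mu^2$, and that $g$ is orthogonal to it. The other two eigenvalues are at least the smallest eigenvalue of $G_0$, which exceeds $(\epsilon+1/3)\mu^2$. Hence Assumption 2 holds.

Since $g\perp z$, the function $m$ is free of $(\theta,\eta)$. Reveal $\theta_j$ for $j\ne k$, and apply Lemma A.7 with $h_1=\lambda K^{-1/2}\chi_k$, $h_0=\lambda z-\theta_kh_1$ and $h_2=0$. This gives $H^2\le Cn^2\lambda^4/(KL)\le Cc^4$. Finally $\Lambda=c'\mu^\beta\epsilon\asymp\rho^{\beta\wedge2}$, as required.

*Family 3: the fourth term.* Take $K\asymp n^\nu$, $z=a_1+\delta\xi_\theta$, and

$$T=1\otimes1+c\,b_1\otimes z,\qquad g=c'z .$$

Then $g$ is a right singular function with singular value at least $c$, so Assumption 2 holds. The function $m$ is free of $\theta$. Changing one sign gives $H^2\le Cnc^2\delta^2/K\le Cc^2$, and $\Lambda=c'\delta$.

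*Injectivity.* Each $T$ above has finite rank and smooth singular functions. Take smooth orthonormal bases $(v_j)$ of $\ker T$ and $(u_j)$ of $\ker T^*$. Add $\sum_j\epsilon_j\,u_j\otimes v_j$ to $T$, with $\epsilon_j>0$ so small that the added kernel has arbitrarily small $C^r$ norm.

The new operator is injective. The marginals, $g$, $m$ and the source condition are unchanged, and the laws of the data change arbitrarily little in total variation. The lower bounds therefore persist. This proves Theorem 3.1.

Corollary 3.1 follows from (12) and the lower bound. ∎

### Proof of Theorem 3.2

**Part 1).** Condition on $\mathcal V_1$ and suppose $J\ge1$. The vector averaged in the definition of $\hat\tau_K$ has dimension at most $JK$, and its covariance is at most $BI$ because $f\le B$. Each inner product thus has mean $\tau_K$ and variance at most $2B\tau_K/n_2+B^2JK/n_2^2$. Chebyshev's and Hoeffding's inequalities give

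$$|\hat\tau_K-\tau_K|\le\tau_K/2+d_K \tag{17}$$

with probability at least $1-n^{-2}$. For $J=0$, (17) is trivial. There are $O(\log^2n)$ estimates in all, so we may assume that (17) and the bound of Lemma A.2 hold throughout.

By (10) and Lemma A.5, $\|\tilde T-T\|\le5\delta_1$ and $e(\hat K,n_1)\le\delta_1$. Let $\lambda_0$ be the smallest grid point that is at least $\max\{96\delta_1,n^{-1/(2\beta+2+2\nu)}\}$. Then $K_{\lambda_0}\ge\max(K^*,\hat K)$, and at $\lambda_0$,

$$\|\tilde T-\tilde T_{K_{\lambda_0}}\|\le6\delta_1+\lambda_0/16\le\lambda_0/8,\qquad\tau_K\le\delta_1^2 .$$

So $\lambda_0$ is retained. By Lemma A.3, (11) holds at $\lambda_0$.

Now let $\lambda\le\lambda_0$ be retained. We claim that

$$\|\hat g_\lambda-g\|\le C\|(I-V)g\|+\sigma_\lambda . \tag{18}$$

This is clear if $J=0$. Otherwise put $P=P_{K_\lambda}$. By (5), $U,V\le P$ and $\|\tilde T-PTP\|\le\lambda/4$. Since $J\le K_\lambda$, the hypothesis of Lemma A.4 holds. Moreover,

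$$\|UT(P-V)g\|=\|U(PTP-\tilde T)(I-V)g\|\le\tfrac\lambda4\|(I-V)g\| .$$

It remains to bound $UT(I-P)g$. By (5) and (17), $\tau_K\le2\lambda^2+4d_K$. Let $K_0$ be the largest $K\in(K_\lambda,n^2]$ with $d_K\le\lambda^2$, or $K_\lambda$ if there is none. Then

$$\|UT(P_{K_0}-P)g\|\le\sqrt6\,\lambda\|(I-V)g\| .$$

The condition $4r\bar\beta\ge p$ and Lemma A.1 give $\|(I-P_K)g\|\le CK^{-1/4}$. For $K_0<K\le n^2$, therefore,

$$\|UT(P_K-P_{K/2^p})g\|\le C\sqrt{d_K}\,K^{-1/4}\le CJ^{1/4}\sqrt{(\log n)/n}.$$

There are $O(\log n)$ such terms, and the part of $g$ beyond the last index contributes at most $Cn^{-1/2}$. For large $n$ their total is at most $J^{1/4}n^{-1/2}\log^2n$. Lemma A.4 now gives (18).

The norm $\|(I-V)g\|$ is nondecreasing in $\lambda$. Lemma A.5, with (11) and (18), yields

$$\|\hat g_{\rm ad}-g\|^2\le C(\lambda_0^{2\beta}+\delta^2+\sigma_{\lambda_0}^2).$$

Since $\sigma_{\lambda_0}^2\le C(\lambda_0^{-2\nu}+\log^8n)/(n\lambda_0^2)$, this is at most $Cn^{-\kappa(r,\beta)}$.

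**Part 2).** Fix $0<\beta'<\kappa(r,\beta)$, so that $\beta'<\bar\beta$. Put

$$\kappa'=\frac{4r(1+\bar\beta)}{4r+p}\cdot\frac{\beta'}{1+\beta'} .$$

As $4r\bar\beta<p$, we have $\kappa'<\beta'/(1+\beta')<\kappa(r,\beta)$. Also $\kappa(r',\beta')\to\beta'/(1+\beta')$ as $r'\to\infty$. Choose $r'$ with $4r'\beta'\ge p$ and $\kappa(r',\beta')>\kappa'$.

Take $K\asymp n^{2p/(4r+p)}$, $t=K^{-r/p}$ and $\lambda=t^{(1+\bar\beta)/(1+\beta')}=o(t)$. Let $\mu=t$ if $\beta\le1$, and $\mu=1$ otherwise. Define

$$T_0=1\otimes1+c(\mu\,b_1\otimes a_1+\lambda\,b_2\otimes a_2),\qquad T_\theta=T_0+ct\,(b_1+b_2)\otimes\xi_\theta .$$

On $\operatorname{span}(b_1,b_2)$,

$$T_\theta T_\theta^*=c^2\begin{pmatrix}\mu^2+t^2&t^2\\t^2&\lambda^2+t^2\end{pmatrix}.$$

Its largest eigenvalue is $c^2\sigma^2$, with $\mu^2+t^2\le\sigma^2\le3\mu^2$. The corresponding unit eigenvector $u=u_1b_1+u_2b_2$, taken with positive entries, has

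$$u_2/u_1=t^2/(\sigma^2-\lambda^2-t^2)\asymp t^2/\mu^2 .$$

Set

$$g_\theta=c'\mu^{\beta-1}c^{-1}T_\theta^*u,\qquad g_0=c'\mu^{\beta-1}\sigma^2\Big(\frac{u_1}\mu a_1+\frac{u_2}\lambda a_2\Big).$$

The function $g_\theta$ is a right singular function of $T_\theta$, with singular value $c\sigma$ and norm of order $c'\mu^\beta$. The two coefficients of $g_0$ have orders $c'\mu^\beta\le c'\mu^{\beta'}$ and $c'\lambda^{\beta'}$. With the binary responses of Lemma A.6(a) and small $c,c'$, the models $(T_\theta,g_\theta)$ therefore lie in $\mathcal P(r,\beta)$, and $(T_0,g_0)$ lies in $\mathcal P(r',\beta')$.

The $a_2$-coefficient of $g_\theta$ is $\lambda^2/\sigma^2=o(1)$ times that of $g_0$. So $\|g_\theta-g_0\|^2$ is at least of order $\lambda^{2\beta'}\asymp n^{-\kappa'}$.

Since $T_\theta g_\theta=T_0g_0$, the primary laws coincide. For the validation sample we use Ingster's second-moment calculation. The kernel of $T_0$ equals one wherever $\xi_\theta(x)\ne0$. With $\theta'$ an independent copy of $\theta$, the chi-square divergence of the mixture over $\theta$ from the law under $T_0$ is

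$$E\big(1+2c^2t^2\,\theta\cdot\theta'/K\big)^n-1\le\exp(2c^4n^2t^4/K)-1\le e^{Cc^4}-1 .$$

For small $c$, the two error probabilities of any test between these laws sum to at least $1/2$. Apply this to the test that rejects when $\|\hat g-g_0\|\ge\frac12\min_\theta\|g_\theta-g_0\|$. The lower bound follows. ∎
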